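# Receiver operating characteristic curve analysis when the model for non-ignorable verification is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When disease status is non-ignorably missing, two models can fit the observed data equally well and give different receiver operating characteristic (ROC) curves. The verification model is therefore usually regarded as an assumption that data cannot choose. We prove that, with a continuous biomarker, parsimony can choose it. We consider all analytic parametric models in which the disease log odds have an intercept and a biomarker slope that do not enter the verification mechanism. Links and interactions are arbitrary, the disease may have several categories, and no instrumental variable is needed. For almost every true parameter, a model that reproduces the observed-data law with a wrong full-data law must have more parameters than the true model. The only exception is a transposition of disease labels, which we characterize exactly. It cannot occur if the disease effect on verification is additive under some analytic link. We then show that penalized likelihood over an infinite list of models estimates the ROC curve and the area under it as efficiently as if the true model were known.

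## 1 Introduction

The accuracy of a biomarker $X$ is commonly described through its distribution functions $F_0$ and $F_1$ in the healthy and diseased populations. The ROC curve and the area under it (AUC) are
$$
ROC(s)=1-F_1\{F_0^{-1}(1-s)\},\qquad AUC=\int F_0\,dF_1 .\tag{1}
$$
In many studies only some patients receive the gold standard test. Classical corrections assume that disease status is missing at random (MAR; Begg and Greenes, 1983). This is doubtful when verification depends on unrecorded signs of disease, or requires an autopsy.

For non-ignorable verification, Liu and Zhou (2010) combined logistic models for disease and for verification. Yu, Kim and Park (2018) placed the disease model on the verified patients, where it can be checked, and used an instrumental variable. Hu, Yu and Li (2024) showed that the latter pair of models is identifiable without an instrument if the biomarker is continuous and has a nonzero coefficient. They also proposed checking the verification model through the model that it induces on the observed data. Other instrument-free results include Miao, Ding and Geng (2016) for normal outcomes and Beppu et al. (2022) for generalized linear models with logistic missingness.

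These results establish uniqueness within a specified family. They leave open whether a different verification model explains the same data with a different ROC curve. Such a model always exists, because every non-ignorable model has an MAR counterpart with equal fit (Molenberghs et al., 2008). Methods for selecting or testing the mechanism have accordingly relied on further identifying restrictions. Wang, Shao and Fang (2021) and Cheng et al. (2026) use an instrument. Wang, Liu and Luo (2026) use conditional independence and completeness conditions.

This paper shows that the competing explanations can be ranked by their number of parameters. It makes three contributions.

First, we prove an identification theorem that holds across models. For almost every true parameter, no smaller model reproduces the observed-data law. A model of the same size that reproduces it has the true full-data law, unless the two models form a *transposed pair*. This condition is necessary and sufficient. The theorem allows any finite number of disease categories, a setting that Hu, Yu and Li (2024) left for future work.

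Second, we construct efficient estimators of the ROC curve and AUC that do not require the verification model to be chosen in advance.

Third, we justify the model check of Hu, Yu and Li (2024) against completely arbitrary mechanisms. For any true mechanism, the logistic verification model can fit exactly and yet be wrong for at most countably many values of the biomarker slope.

The principle that a wrong explanation needs finely tuned or duplicated parameters comes from causal discovery (Meek, 1995; Chickering, 2002; Janzing and Schölkopf, 2010). Our structural assumption is the distinctness of parameters of Rubin (1976), imposed on two coefficients only. Our contribution is to prove that these ideas determine a missingness mechanism, and to find all the exceptions.

Section 2 presents the identification results and the estimators, and Section 3 gives their limiting distributions. Section 4 contains examples showing that the main theorem is sharp. Section 5 concludes. Regularity conditions are in the Appendix, and all proofs are in the supplementary material that follows it.

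## 2 Proposed method

### 2.1 Model setup

Let $Z=(X,V)$ consist of the biomarker and covariates, which are always observed. The distribution of $Z$ is not modelled. Let $Y\in\{0,\dots,K\}$, $K\ge1$, be the disease status, observed when $R=1$ and missing when $R=0$. In (1), healthy means $Y=0$ and diseased means $Y\geq1$. Every value of $(Y,R)$ is assumed to have positive probability given $Z$. Put
$$
t_y(z)=\log\frac{P(Y=y\mid z,R=1)}{P(Y=0\mid z,R=1)},\qquad
w_y(z)=\frac{P(R=0\mid y,z)}{P(R=1\mid y,z)},\qquad h_y=e^{t_y}w_y .
$$
Given $Z=z$, the probabilities of $(Y,R)=(y,1)$ and $(y,0)$ are proportional to $e^{t_y}$ and $h_y$. Thus the full-data law corresponds to $(t,w)$, and the observed-data law corresponds to
$$
O=(t_1,\dots,t_K,H),\qquad H=\sum_{y=0}^K h_y .\tag{2}
$$
The identification problem is to recover the summands of $H$. Identities between functions of $z$ are understood almost surely (a.s.). For parameters, "almost every" refers to Lebesgue measure.

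**Definition 1.** A *model* $\mathcal M$ of dimension $k$ is a family
$$
t_y=y(\alpha+\mu x)+m_y(z;\gamma),\qquad w_y=w_y(z;\gamma)>0,\tag{3}
$$
indexed by $\eta=(\alpha,\mu,\gamma)\in\mathbb R^2\times\Gamma$. Here $\Gamma\subset\mathbb R^{k-2}$ is open and connected, $m_0=0$, and $m_y,w_y$ are measurable in $z$ and real analytic in $\gamma$. The model is *non-redundant* if the derivative of $(t,w)$ with respect to $\eta$ is injective at some point.

Injectivity means that no derivative in a nonzero direction vanishes a.s. For $(t,w)$ this property depends only on $\gamma$. It says that the scores would be linearly independent if nothing were missing.

Definition 1 allows polynomials, splines with fixed knots, networks with analytic activations, and any interaction between $y$ and $z$. It contains the model of Hu, Yu and Li (2024), up to the sign convention for the disease coefficients. Since
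$$
\frac{P(Y=y\mid z)}{P(Y=0\mid z)}=e^{t_y}\frac{1+w_y}{1+w_0},
$$
it also contains logistic disease models for the whole population, as in Liu and Zhou (2010). Multinomial models with separate coefficients $(\alpha_y,\mu_y)$ are covered by putting $(\alpha_y-y\alpha_1,\mu_y-y\mu_1)$, $y\ge2$, into $\gamma$.

### 2.2 Identifiability across models

We first observe that missingness almost never destroys a parameter locally.

**Proposition 1.** *Assume Condition C1, and let the derivative of $(t,w)$ be injective at $\gamma$. Then the derivative of $O$ is injective at $(\alpha,\mu,\gamma)$ for every $\alpha$ and all but countably many $\mu$.*

We now compare two models, and mark the quantities of the second with primes. Suppose the unverified patients are cross-classified by two labels in $\{0,\dots,K\}$. If one model takes the row label as the disease status and the other takes the column label, the two models have the same $H$. The next definition gives the form of this construction that is compatible with (3).

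**Definition 2.** Two models of dimension $k$ form a *transposed pair* if open subsets of their parameter spaces can be reparametrized, by analytic diffeomorphisms, by a common open box with coordinates $(a,b,a',b',\zeta)\in\mathbb R^4\times\mathbb R^{k-4}$, so that the following holds. With $u=a+bx$ and $u'=a'+b'x$,
$$
\begin{gathered}
t_y=t'_y=y(u+u')+n_y(z;\zeta),\\
h_y=\sum_{j=0}^K c_{yj}(z;\zeta)\,e^{yu+ju'},\qquad
h'_j=\sum_{y=0}^K c_{yj}(z;\zeta)\,e^{yu+ju'} .
\end{gathered}\tag{4}
$$
Here $n_y$ and $c_{yj}$ are real functions, and for some $\zeta$ and some $y\ne j$ the function $c_{yj}(\cdot\,;\zeta)$ is not a.s. zero.

**Theorem 1.** *Assume Condition C1. Let $\mathcal M$ be a non-redundant model of dimension $k$, and let $\mathcal M'$ be any model of dimension $k'$.*

*(a) If $k'<k$, then for almost every $\eta$ no element of $\mathcal M'$ has the same observed-data law as $\eta$.*

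*(b) If $k'=k$, exactly one of the following holds.*

- *(i) For almost every $\eta$, every element of $\mathcal M'$ with the same observed-data law as $\eta$ has the same full-data law, and hence the same ROC curve.*
- *(ii) $\mathcal M$ and $\mathcal M'$ form a transposed pair.*

Only the true parameter is required to be generic. The competing parameter is unrestricted, and it may be a singular point of its model. The case $\mathcal M'=\mathcal M$ characterizes the models whose full-data law is globally identifiable almost everywhere.

The exception can often be excluded by looking at the true model alone.

**Corollary 1.** *Assume Condition C1. Suppose that the verification mechanisms of $\mathcal M$ have one of the following forms.*

*(a) $P(R=1\mid y,z)=G\{g(z;\gamma)+\beta_y(\gamma)\}$, where $\beta_0=0$ and $G$ is an analytic distribution function on $\mathbb R$ with $G'>0$.*

*(b) $P(R=1\mid y,z)=\Phi\{g_y(z;\gamma)\}$, where $\Phi$ is the standard normal distribution function and all $g_y(\cdot\,;\gamma)$ lie in one finite-dimensional linear space.*

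*Then $\mathcal M$ forms a transposed pair with no model. Hence, if $\mathcal M$ is non-redundant, the following holds for any countable collection of models and almost every $\eta$: every model in the collection that reproduces the observed-data law of $\eta$ with a different full-data law has dimension greater than $k$.*

Part (a) covers the logistic, probit, complementary log-log and Student links, with any predictor $g$. It also covers every MAR model, by taking all $\beta_y=0$. So for a generic non-ignorable law of this type, every MAR explanation has more parameters than the truth. For a generic MAR law, every non-ignorable explanation has more parameters than the truth. The competing models need not have form (a) or (b).

Proposition 1, Theorem 1 and Corollary 1 are proved in Sections S1–S3.

### 2.3 Selection of the model and estimation of its parameters

Let $\mathcal M_1,\mathcal M_2,\dots$ be a finite or infinite list of models, with dimensions $k_j$ and compact parameter boxes $\Theta_j$. For example, the list may contain polynomial predictors of every degree under several links, with and without interactions. For $n$ independent observations, the log-likelihood of $\mathcal M_j$ is
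$$
l_{nj}(\eta)=\sum_{i=1}^n\Big[R_i\,t_{Y_i}(Z_i)+(1-R_i)\log H(Z_i)-\log\Big\{\sum_y e^{t_y(Z_i)}+H(Z_i)\Big\}\Big].
$$
Let $C_j$ be one plus the product of the longest side of $\Theta_j$ and a Lipschitz constant, in the maximum norm, for a single summand. We define
$$
(\hat\jmath,\hat\eta)\in\arg\max\big\{l_{nj}(\eta)-k_j\kappa_n:\ j\le n,\ C_j\le n,\ \eta\in\Theta_j\big\}.\tag{5}
$$
The penalty is slightly heavier than that of Schwarz (1978). One may take $\kappa_n=\log n\,\log\log n$.

### 2.4 Estimation of ROC curve and AUC

Write $p(z;\eta)=P(Y\ge1\mid z)$, and let $\hat p_i$ be its value at $Z_i$ under the fit (5). Set
$$
\hat F_1(x)=\frac{\sum_i\hat p_iI(X_i\le x)}{\sum_i\hat p_i},\qquad
\hat F_0(x)=\frac{\sum_i(1-\hat p_i)I(X_i\le x)}{\sum_i(1-\hat p_i)} .
$$
Substitution in (1) gives $\widehat{ROC}(s)$ and $\widehat{AUC}$. This follows the construction of Hu, Yu and Li (2024), except that their weights also condition on $R_i$.

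### 2.5 Model verification

In this subsection $K=1$ and $t=t_1$. Let $L$ be a finite-dimensional space of measurable functions of $z$. The logistic verification model
$$
w_y=\exp\{g(z)+\beta y\},\qquad g\in L,\ \beta\in\mathbb R,\tag{6}
$$
implies the observable restriction
$$
H=e^{g}(1+e^{t+\beta}).\tag{7}
$$
Hu, Yu and Li (2024) check (6) by testing (7). In general (7) does not imply (6), as the MAR counterpart shows. The next theorem says that such failures are rare, without any parametric assumption on the true mechanism.

**Theorem 2.** *Assume Condition C1. Fix arbitrary measurable functions $m$, $w_0>0$ and $w_1>0$, and let $t=\alpha+\mu x+m(z)$. For all $\mu$ outside a countable set and all $\alpha$, any $(g,\beta)\in L\times\mathbb R$ that satisfies (7) also satisfies (6).*

The proof is in Section S4. Outside the exceptional slopes, a test that is consistent against all violations of (7) is therefore consistent against all violations of (6).

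## 3 Asymptotic properties

Suppose the data come from the parameter $\eta_0$ of $\mathcal M_{j_0}$. Let $S$ be the observed-data score of that model, $J=E(SS^T)$, $p=p(Z;\eta_0)$, $\dot p=\partial p/\partial\eta$ and $\lambda=E(p)$. For functions $a_0,a_1$ of $X$, define
$$
d=E\{\dot p\,(a_1-a_0)\},\qquad
\sigma^2(a_0,a_1)=E\big[\{pa_1+(1-p)a_0\}^2\big]+d^TJ^{-1}d .\tag{8}
$$
Let $\sigma^2_{AUC}$ be (8) with
$$
a_0=\frac{1-F_1(X)-AUC}{1-\lambda},\qquad a_1=\frac{F_0(X)-AUC}{\lambda}.
$$
Let $\xi=F_0^{-1}(1-s)$, and let $\sigma_s^2$ be (8) with
$$
a_0=\frac{F_1'(\xi)}{F_0'(\xi)}\,\frac{I(X\le\xi)-F_0(\xi)}{1-\lambda},\qquad
a_1=-\frac{I(X\le \xi)-F_1(\xi)}{\lambda}.
$$

**Theorem 3.** *Assume Conditions C1–C4. Let $\mathcal M_{j_0}$ be non-redundant, and suppose that it forms a transposed pair with no model in the list, itself included. Then, for almost every $\eta_0\in\Theta_{j_0}$:*

*(a) with probability tending to one, $\mathcal M_{\hat\jmath}$ has dimension $k_{j_0}$ and contains the true full-data law;*

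*(b) $\sqrt n(\widehat{AUC}-AUC)\to N(0,\sigma^2_{AUC})$ in distribution;*

*(c) $\sqrt n\{\widehat{ROC}(s)-ROC(s)\}\to N(0,\sigma_s^2)$ in distribution, for each $s$ at which Condition C5 holds.*

*Both variances equal the semiparametric efficiency bounds when $\mathcal M_{j_0}$ is known and the distribution of $Z$ is unrestricted.*

The proof is in Section S5. For the true models in Corollary 1, the condition on transposed pairs holds whatever else is in the list.

The plug-in version of (8), computed in the selected model, is consistent. For $\sigma_s^2$ this requires a consistent estimator of $F_1'(\xi)/F_0'(\xi)$. When the limiting variance is positive, Wald intervals therefore have asymptotically nominal coverage at almost every $\eta_0$.

## 4 Examples

**Example 1 (the MAR counterpart).** Given a model of dimension $k$, replace every $w_y$ by $H/\sum_j e^{t_j}$. The new mechanism is MAR and the observed-data law is unchanged. However, the new mechanism generally depends on $(\alpha,\mu)$, so its parameters are not distinct from those of the disease model.

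To obtain a model of the form (3), give the mechanism its own copy $(\tilde\alpha,\tilde\mu)$ of these coefficients. The resulting model has dimension $k+2$, and it reproduces the original observed-data laws on its null subset $(\tilde\alpha,\tilde\mu)=(\alpha,\mu)$. This reconciles Theorem 1 with Molenberghs et al. (2008). It also shows why the theorem needs both distinctness and the exclusion of a null set.

**Example 2 (one extra parameter suffices).** Take $K=1$, $t_1=\alpha+\mu x$ and $w_y=e^{\psi_0+\psi_1x+\beta y}$, so that $k=5$. Consider the six-dimensional model with the same $t_1$ and
$$
w_0'=e^{\psi_0+\psi_1x}+e^{\psi_2x},\qquad w_1'=e^{\psi_3+\psi_1x}.
$$
Whenever $\alpha+\beta+\psi_0>0$, choose $\psi_2=\psi_1+\mu$ and $e^{\alpha+\psi_3}=e^{\alpha+\beta+\psi_0}-1$. Then $H'=H$ but $w'\neq w$. So the restriction $k'\le k$ cannot be relaxed to $k'\le k+1$, even for the model of Hu, Yu and Li (2024).

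**Example 3 (a transposed pair).** Add a biomarker-by-disease interaction to the five-dimensional model of Example 2. Then $w_y=e^{g_y(x)}$ with arbitrary affine $g_0,g_1$. The sum $H=e^{g_0}+e^{t_1+g_1}$ is unchanged by
$$
(g_0,g_1)\mapsto(t_1+g_1,\ g_0-t_1).
$$
This is (4) with $u'=g_0$, $u=t_1-g_0$, $c_{01}=1$, $c_{10}=e^{g_0+g_1}$ and $c_{00}=c_{11}=0$.

At $t_1=0$, $g_0=-x$, $g_1=x$, the two explanations give $P(Y=1\mid x)=1/(1+e^{-x})$ and $1/(1+e^{x})$. Their AUCs lie on opposite sides of $1/2$, and by continuity this persists on an open set of parameters. By Corollary 1(b), no such ambiguity arises under the probit link.

## 5 Conclusion

With a continuous biomarker and a categorical disease status, the smallest model that explains the observed data gives the correct ROC curve for almost every true parameter, apart from transposed pairs. The verification model can then be selected from the data with no first-order loss of efficiency.

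Theorems 1 and 3 require the truth to lie in some model of the form (3). Their exceptional sets contain mechanisms tuned exactly to the disease slope, as in Example 1. The limits in Theorem 3 are pointwise, and parameters near an exceptional set may need very large samples. We have not studied finite-sample performance. Sensitivity analysis thus remains useful when such tuning is plausible.

The results do not extend as they stand to continuous outcomes. A normal linear model for the respondents with logistic missingness is not even locally identifiable (Beppu et al., 2022, Example 1). A classification for such outcomes remains open.

## Appendix: Regularity conditions

- **C1.** The distribution of $X$ has no atoms.
- **C2.** The list contains finitely many models of each dimension. Each $\Theta_j$ is a compact box with nonempty interior in the parameter space of $\mathcal M_j$.
- **C3.** For each $j$, the functions $t_y$ and $\log w_y$, and their derivatives in $\eta$ up to order three, are bounded over $\Theta_j$ and the range of $Z$. The bound may depend on $j$.
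- **C4.** $\kappa_n/\log n\to\infty$ and $\kappa_n/n\to0$.
- **C5.** $F_0$ and $F_1$ are differentiable at $\xi=F_0^{-1}(1-s)$, and $F_0'(\xi)>0$.

## Supplementary material

### S1 Preliminaries and proof of Proposition 1

**Fact A.** Let $f(z;\theta)$ be measurable in $z$ and analytic in $\theta$ on a connected open set. Let $E=\{\theta:f(Z;\theta)=0\text{ a.s.}\}$. Then there is a single null set of $z$ outside which $f(z;\theta)=0$ for all $\theta\in E$. If $E$ is dense or has positive Lebesgue measure, it is the whole domain.

The first assertion follows by continuity from a countable dense subset of $E$. The second follows because the zero set of a nonzero analytic function is closed and Lebesgue null.

The next lemma is a version, for measurable coefficients, of the classical algebraic independence of exponentials with rationally independent frequencies.

**Lemma 1.** *Assume Condition C1. Let $f_1,\dots,f_\nu$ be measurable real functions of $z$. There is a countable set $\mathcal S\subset\mathbb R$ with the following property. If $\mu\notin\mathcal S$ and $q_0,\dots,q_D$ are real polynomials in $f_1,\dots,f_\nu$, then*
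$$
\sum_{j=0}^Dq_j\,e^{j\mu x}=0\ \text{ a.s.}\quad\Longrightarrow\quad q_0=\dots=q_D=0\ \text{ a.s.}
$$

*Proof.* Let $\mathcal S$ be the set of $\mu$ for which the implication fails for some $D$ and some polynomials. For each $\mu\in\mathcal S$ fix such a relation, of degree $D_\mu\ge1$, whose leading coefficient $\ell_\mu$ is not a.s. zero.

Suppose $\mathcal S$ is uncountable. Then for some $\delta>0$ it contains an infinite sequence, linearly independent over $\mathbb Q$, along which $P(\ell_\mu\ne0)\ge\delta$. Among the first $M$ of the events $\{\ell_\mu\neq0\}$, the expected number that occur is at least $M\delta$. Taking $M\delta>\nu$, we find $\nu+1$ of them that occur together with positive probability. Call their slopes $\mu_0,\dots,\mu_\nu$ and put $\ell=\prod_i\ell_{\mu_i}$.

Fix one of these slopes $\mu$, and let $c$ bound the degrees of the polynomials in its relation. Let $\mathcal V_n$ be the span of the functions $q\,e^{j\mu x}$ with $0\le j<D_\mu$ and $\deg q\le cn$. By the relation, multiplication by $\ell_\mu$ or by $\ell_\mu e^{\mu x}$ maps $\mathcal V_n$ into $\mathcal V_{n+1}$. Since $1\in\mathcal V_0$, we have $\ell_\mu^Ne^{n\mu x}\in\mathcal V_N$ for $0\le n\le N$.

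Multiplying over the slopes, the $(N+1)^{\nu+1}$ functions
$$
\ell^N\exp\{(n_0\mu_0+\dots+n_\nu\mu_\nu)x\},\qquad 0\le n_i\le N,
$$
lie in a space of dimension $O(N^\nu)$. But they are linearly independent. Indeed, their frequencies are distinct, a nontrivial real exponential sum has finitely many zeros, $X$ has no atoms, and $P(\ell\ne0)>0$. This is a contradiction for large $N$. ∎

*Proof of Proposition 1.* Apply Lemma 1 to the functions $e^{m_y}$ and the first derivatives of the $w_y$ at $\gamma$. Let a dot denote a directional derivative. If $\dot O=0$, then $\dot t=0$ and
$$
0=\dot H=\sum_y e^{y\alpha}e^{m_y}\dot w_y\,e^{y\mu x}.
$$
For $\mu\notin\mathcal S$ this gives $\dot w=0$, so the direction is zero. ∎

### S2 Proof of Theorem 1

Call $\eta'$ a *partner* of $\eta$ if $O(\cdot\,;\eta)=O'(\cdot\,;\eta')$ a.s.

**Lemma 2.** *Assume Condition C1. Let $\mathcal M$ be non-redundant, let $k'\le k$, and let $B'$ be a null set of parameters of $\mathcal M'$. For almost every $\eta$, every partner $\eta'$ has the following properties.*

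1. *$k'=k$, $\eta'\notin B'$, and $\eta'$ is isolated among the partners of $\eta$.*
2. *There is an analytic diffeomorphism $T$ from a connected open neighbourhood $U$ of $\eta$ onto a neighbourhood of $\eta'$, with $T(\eta)=\eta'$, such that $O=O'\circ T$ on $U$. The derivative of $O$ is injective throughout $U$.*

*Proof.* By Fact A there is a null set $N$ such that the following hold for every $z\notin N$. First, $O(z;\eta)=O'(z;\eta')$ for all pairs of partners. Second, every directional derivative of $O$ that vanishes a.s., at any parameter, vanishes at $z$.

By Proposition 1 the derivative of $O$ is injective at some $\eta^*$. Hence we can choose $k$ evaluations of components of $O$, at points outside $N$, whose gradients at $\eta^*$ are linearly independent. These define an analytic map $\Lambda$ from the parameter space of $\mathcal M$ to $\mathbb R^k$. The same evaluations define a map $\Lambda'$ for $\mathcal M'$. Partners satisfy $\Lambda(\eta)=\Lambda'(\eta')$.

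The Jacobian of $\Lambda$ is analytic and is nonzero at $\eta^*$, so it vanishes only on a null set. Off that set $\Lambda$ is a local diffeomorphism, and the derivative of $O$ is injective by the choice of $N$. In particular, preimages of null sets under $\Lambda$ are null.

If $k'<k$, the range of $\Lambda'$ is null, so almost every $\eta$ has no partner. Let $k'=k$. The critical values of $\Lambda'$ form a null set by Sard's theorem, and $\Lambda'(B')$ is null. After discarding a null set of $\eta$, both maps are therefore regular at every pair of partners, and $\eta'\notin B'$. This gives property 1.

The pairs of regular points with $\Lambda(\eta)=\Lambda'(\eta')$ are covered by countably many graphs of analytic diffeomorphisms $T$ with connected open domains $U$. For each $T$, Fact A shows that $\{\eta\in U:O(\eta)=O'(T\eta)\}$ is either null or all of $U$. Discarding the null ones gives property 2. ∎

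Part (a) of the theorem follows at once. Part (b) rests on the next lemma.

**Lemma 3.** *Let $T$ and $U$ be as in Lemma 2. Either $h_y=h'_y\circ T$ on $U$ for all $y$, or $\mathcal M$ and $\mathcal M'$ form a transposed pair.*

*Proof.* Through $T$, regard $(\alpha,\mu,\gamma)$ and $(\alpha',\mu',\gamma')$ as two coordinate systems on $U$. Let $D_1,D_2$ be the vector fields $\partial/\partial\alpha,\partial/\partial\mu$ of the first system. Let $D_1',D_2'$ be the fields $\partial/\partial\alpha',\partial/\partial\mu'$ of the second. Since $t=t'$, (3) gives
$$
\begin{gathered}
D_1t_y=D_1't_y=y,\qquad D_2t_y=D_2't_y=xy,\\
D_1h_y=yh_y,\qquad D_2h_y=xyh_y,\qquad D_1'h'_j=jh'_j,\qquad D_2'h'_j=xjh'_j .
\end{gathered}\tag{9}
$$

*Step 1: a differential equation for $H$ holds for each summand.* Let $\mathcal D$ be a linear differential operator on $U$ whose coefficients are polynomial in $x$ and analytic in $\eta$. We claim that
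$$
\mathcal DH=0\text{ on }U\quad\Longrightarrow\quad \mathcal Dh_y=\mathcal Dh_y'=0\text{ on }U\text{ for all }y.\tag{10}
$$
Fix $\gamma$. Since $h_y=e^{y(\alpha+\mu x)}e^{m_y}w_y$, we can write
$$
\mathcal Dh_y=q_y\,e^{y\mu x}.\tag{11}
$$
Here $q_y$ is a polynomial in $x$ and in finitely many $\gamma$-derivatives of $e^{m_y}w_y$, including that of order zero. Only its real coefficients depend on $(\alpha,\mu)$. If $\mathcal DH=0$, Lemma 1 gives $\mathcal Dh_y=0$ for all but countably many $\mu$. Thus $\mathcal Dh_y=0$ on a dense subset of $U$, and so on all of $U$ by Fact A. The same argument in the primed coordinates gives $\mathcal Dh_y'=0$.

*Step 2: construction of the matrix.* Put $\Pi(v)=\prod_{i=0}^K(v-i)$. Let $e_0,\dots,e_K$ be the Lagrange polynomials for the nodes $0,\dots,K$. Then $\sum_je_j=1$, and $(v-j)e_j(v)$ is a constant multiple of $\Pi(v)$.

By (9) and $H=\sum_jh_j'$, the operators $\Pi(D_1')$ and $D_2'-xD_1'$ annihilate $H$. By (10) they annihilate each $h_y$. Define
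$$
h_{yj}=e_j(D_1')\,h_y .
$$
Since $D_1'$ and $D_2'$ commute, we obtain
$$
\sum_jh_{yj}=h_y,\qquad \sum_yh_{yj}=e_j(D_1')H=h_j',\qquad D_1'h_{yj}=jh_{yj},\qquad D_2'h_{yj}=xjh_{yj}.\tag{12}
$$

*Step 3: the symmetric equations.* We show that also
$$
D_1h_{yj}=yh_{yj},\qquad D_2h_{yj}=xyh_{yj}.\tag{13}
$$
The operators $\Pi(D_1)$ and $D_2-xD_1$ annihilate $H=\sum_yh_y$. By (10) they annihilate $h_j'=e_j(D_1')H$. Now apply (10) to their compositions with $e_j(D_1')$. This gives
$$
\Pi(D_1)h_{yj}=0,\qquad (D_2-xD_1)h_{yj}=0 .
$$
Hence $D_1$ and $D_2$ act on $e_i(D_1)h_{yj}$ as multiplication by $i$ and $xi$. For fixed $\gamma$, and $(\alpha,\mu)$ in a small rectangle, it follows that
$$
h_{yj}=\sum_{i=0}^Kf_i(z)\,e^{i(\alpha+\mu x)},
$$
where the $f_i$ do not depend on $(\alpha,\mu)$. On the other hand, $h_{yj}$ has the form (11). Apply Lemma 1 to the functions appearing in (11) together with $f_0,\dots,f_K$, at one non-exceptional $\mu$ in the rectangle. It gives $f_i=0$ for $i\ne y$, which proves (13).

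*Step 4: the normal form.* By (9), (12) and (13), the Lie bracket of any two of $D_1,D_2,D_1',D_2'$ annihilates every $t_y$ and every $h_{yj}$. It therefore annihilates $O$. The derivative of $O$ is injective, so the four fields commute.

If $h_{yj}=0$ on $U$ whenever $y\neq j$, then (12) gives $h_y=h_y'$. Otherwise, choose a point of $U$ and $y\ne j$ such that $h_{yj}$ is not a.s. zero there. Suppose that
$$
\tau_1D_1+\tau_2D_2+\tau_1'D_1'+\tau_2'D_2'=0
$$
at this point. Applying this combination to $t_1$ gives $\tau_1'=-\tau_1$ and $\tau_2'=-\tau_2$. Applying it to $h_{yj}$ then gives $(y-j)(\tau_1+\tau_2x)h_{yj}=0$. By Condition C1, $\tau_1=\tau_2=0$. So the four fields are linearly independent at the point.

Commuting, linearly independent vector fields are locally coordinate fields (Lee, 2013, Theorem 9.46). The coordinates are built from the flows of the fields, so here they are analytic. We obtain a box with coordinates $(a,b,a',b',\zeta)$ in which
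$$
(D_1,D_2,D_1',D_2')=(\partial_a,\partial_b,\partial_{a'},\partial_{b'}).
$$
Integrating (9), (12) and (13) on this box yields $t_y=y(u+u')+n_y(z;\zeta)$ and $h_{yj}=c_{yj}(z;\zeta)e^{yu+ju'}$. With the first two identities of (12), this is (4). ∎

Lemmas 2 and 3 show that (i) holds if (ii) fails. Conversely, suppose that (ii) holds. Then $O=O'$ on the box, and
$$
h_y-h_y'=\sum_{j\ne y}\big(c_{yj}e^{yu+ju'}-c_{jy}e^{ju+yu'}\big).
$$
The exponentials on the right are linearly independent functions of $(a,a')$. Hence $h-h'$ does not vanish on the whole box. By Fact A it vanishes only on a null subset, so (i) fails. This proves Theorem 1. ∎

### S3 Proof of Corollary 1

Suppose (4) holds. Fix $(a,b)$, and fix a value of $\zeta$ at which some off-diagonal $c_{yj}$ is not a.s. zero. With $\omega=e^{u'}$,
$$
w_y=e^{-n_y}\sum_jc_{yj}\,\omega^{j-y}.\tag{14}
$$
For almost every $z$, each $w_y(z)$ thus depends on $(a',b')$ only through $a'+b'x$. For $z$ in a set of positive probability, some $w_y(z)$ is nonconstant in $\omega$.

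(a) The number $\beta_y=G^{-1}\{1/(1+w_y)\}-G^{-1}\{1/(1+w_0)\}$ does not depend on $z$. It satisfies $\partial_{b'}\beta_y=x\,\partial_{a'}\beta_y$ for at least two values of $x$, so it is constant in $(a',b')$. Each $w_y$ is therefore the image of $w_0$ under a fixed increasing analytic bijection of $(0,\infty)$.

Fix a $z$ at which one of the $w_y$, and hence each of them, is nonconstant. By (14), $w_0=A(\omega)$ and $w_K=B(1/\omega)$ for nonconstant polynomials $A$ and $B$. On an interval of $\omega$ we have
$$
B(1/\omega)=\Psi\{A(\omega)\},\tag{15}
$$
where $\Psi$ is an increasing analytic bijection of $(0,\infty)$. By analyticity, (15) extends to the largest surrounding interval $(\omega_1,\omega_2)\subset(0,\infty)$ on which $A>0$.

If $\omega_2=\infty$, only the right side of (15) is unbounded as $\omega\to\infty$. If $\omega_1=0$, only the left side is unbounded as $\omega\to0$. Both cases are impossible, so $A$ vanishes at both endpoints. When $K=1$, $A$ is linear and this is already a contradiction.

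In general, take any $\rho\in(\omega_1/\omega_2,1)$. The intermediate value theorem gives $\omega\in(\omega_1/\rho,\omega_2)$ with $A(\omega)=A(\rho\omega)$. By (15), this $\omega$ is a common root of the two polynomials
$$
A(\omega)-A(\rho\omega),\qquad (\rho\omega)^{\deg B}\big[B\{1/(\rho\omega)\}-B(1/\omega)\big].
$$
Their resultant in $\omega$, taken with formal degrees $\deg A$ and $\deg B$, is a polynomial in $\rho$. It vanishes on an interval, so it vanishes identically. At $\rho=0$, however, the first polynomial has full degree and the second is a nonzero constant. The resultant is then nonzero, a contradiction.

(b) Let $N$ be the dimension of the linear space. A finite-dimensional space is closed under a.s. limits, so it contains all parameter derivatives of $g_y$. In particular it contains
$$
\partial_{b'}^{\,i}\partial_{a'}^{\,N-i}g_y=x^i\,\partial_{a'}^Ng_y,\qquad i=0,\dots,N .
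$$
By Condition C1 these $N+1$ functions are linearly independent unless $\partial_{a'}^Ng_y=0$. So for almost every $z$, $g_y(z)$ is a polynomial $q(u')$.

Choose $z$ and $y$ for which (14) is nonconstant. By analyticity, $1/\Phi\{q(u')\}-1$ equals the right side of (14) for all real $u'$. In at least one direction this is asymptotic to $Ce^{i|u'|}$, with $C>0$ and an integer $i\ge1$. The normal tail then forces $q(u')^2\sim2i|u'|$, which is impossible for a polynomial.

The last assertion of the corollary follows from Theorem 1, since a countable union of null sets is null. ∎

### S4 Proof of Theorem 2

Put $r=w_1/w_0$. Let $\mathcal S$ be the set given by Lemma 1 for the functions $x$, $e^m$, $r$ and a basis of $L$. Equation (7) holds for some $g\in L$ exactly when
$$
\varphi(\alpha,\mu,\beta)=\log w_0+\log(1+re^{t})-\log(1+e^{t+\beta})
$$
belongs to $L$. If also $r=e^\beta$ a.s., then (6) holds. Let $\mathcal T$ be the set of triples $(\alpha,\mu,\beta)$ such that $\mu\notin\mathcal S$, $\varphi\in L$, and $r$ is not a.s. equal to $e^\beta$. It suffices to show that every point of $\mathcal T$ is isolated, since $\mathcal T$ is then countable.

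Suppose distinct points of $\mathcal T$ converge to $(\alpha,\mu,\beta)\in\mathcal T$. Along a subsequence their directions converge to a unit vector $(a,b,c)$. The difference quotients of $\varphi$ lie in $L$, and so does their pointwise limit $f$. With $u=a+bx$,
$$
f=u\,\frac{re^t}{1+re^t}-(u+c)\frac{e^{t+\beta}}{1+e^{t+\beta}} .
$$
Clearing denominators gives
$$
f+\big\{f(r+e^\beta)-ur+(u+c)e^\beta\big\}e^t+re^\beta(f+c)\,e^{2t}=0 .
$$
By Lemma 1 all three coefficients vanish. The first gives $f=0$, the third then gives $c=0$, and the second gives $u(r-e^\beta)=0$. Since $(a,b)\ne0$, Condition C1 implies $u\ne0$ a.s. Hence $r=e^\beta$ a.s., contrary to the definition of $\mathcal T$. ∎

### S5 Proof of Theorem 3

Write $k=k_{j_0}$. Take $\eta_0$ in the interior of $\Theta_{j_0}$, such that the conclusion of Lemma 2 holds for every $\mathcal M_j$ with $k_j\le k$, with $B'$ the boundary of $\Theta_j$. This excludes only a null set. The derivative of $O$ is injective at $\eta_0$, so $J$ is nonsingular. Let $l_n^0$ be the true log-likelihood. For large $n$, the maximum in (5) is at least $l_n^0-k\kappa_n$.

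*Step 1: larger models are not selected.* If $C_j\le n$, then $\Theta_j$ contains a grid of at most $n^{2k_j}$ points on which the maximum of $l_{nj}$ is within $1$ of its maximum over $\Theta_j$. A likelihood ratio has mean one, so $P\{l_{nj}(\eta)-l_n^0\ge v\}\le e^{-v}$ for each $\eta$. By a union bound, with probability at least $1-1/n$,
$$
\max_{\Theta_j}l_{nj}\le l_n^0+1+(2k_j+2)\log n
$$
for every $j$ searched in (5). If $k_j>k$, the extra penalty is $(k_j-k)\kappa_n\ge k_j\kappa_n/(k+1)$. By Condition C4, for large $n$ this exceeds $1+(2k_j+2)\log n$ for all such $j$ simultaneously.

*Step 2: models without a partner are not selected.* By Condition C2, finitely many models remain. If $\Theta_j$ contains no partner of $\eta_0$, then by compactness its Kullback–Leibler divergence from the true observed-data law is bounded away from zero. The uniform law of large numbers and $\kappa_n/n\to0$ exclude this model with probability tending to one.

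*Step 3: the remaining models agree locally with the true one.* By Lemma 2, each remaining model has dimension $k$. The partners of $\eta_0$ in $\Theta_j$ form a compact set of isolated interior points, and hence a finite set. By Lemma 3, near each partner the model is a reparametrization $T$ of $\mathcal M_{j_0}$ near $\eta_0$, with the same full-data laws. This proves (a).

By the uniform law of large numbers, $\hat\eta$ approaches this finite set in probability. Put $\tilde\eta=T^{-1}(\hat\eta)$, using the map $T$ of the nearest partner. Then $\tilde\eta\to\eta_0$ in probability. With probability tending to one, $\tilde\eta$ solves the score equation of $\mathcal M_{j_0}$ and $\hat p_i=p(Z_i;\tilde\eta)$ for all $i$. Condition C3 and a Taylor expansion give
$$
\tilde\eta-\eta_0=J^{-1}\mathbb P_nS+o_p(n^{-1/2}),
$$
where $\mathbb P_n$ denotes the sample mean.

*Step 4: the limiting distributions.* A further Taylor expansion and the Glivenko–Cantelli theorem give, uniformly in $x$,
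$$
\lambda\{\hat F_1(x)-F_1(x)\}=\mathbb P_n\big[p\{I(X\le x)-F_1(x)\}\big]+E\big[\dot p\{I(X\le x)-F_1(x)\}\big]^TJ^{-1}\mathbb P_nS+o_p(n^{-1/2}).
$$
The same holds for $\hat F_0$, with $(1-\lambda,1-p,-\dot p,F_0)$ in place of $(\lambda,p,\dot p,F_1)$. The weighted indicators form Donsker classes, and the Gaussian limits have continuous paths by Condition C1.

The functionals in (1) are Hadamard differentiable at $(F_0,F_1)$, tangentially to continuous perturbations $(\delta_0,\delta_1)$ (van der Vaart, 1998, Lemmas 20.10 and 21.3). For the AUC and, under Condition C5, for $ROC(s)$, the derivatives are respectively
$$
\int\delta_0\,dF_1-\int\delta_1\,dF_0
\qquad\text{and}\qquad
\frac{F_1'(\xi)}{F_0'(\xi)}\,\delta_0(\xi)-\delta_1(\xi).
$$
By the functional delta method, each estimator is asymptotically linear with influence function
$$
\{pa_1+(1-p)a_0\}+d^TJ^{-1}S,\tag{16}
$$
for the functions $a_0,a_1$ of Section 3. The two terms are uncorrelated because $E(S\mid Z)=0$. This proves (b) and (c).

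*Step 5: efficiency and variance estimation.* When $\mathcal M_{j_0}$ is known, the tangent space consists of the functions $v(Z)+\tau^TS$, where $v$ is square integrable with mean zero. Along such a score, the target has derivative
$$
E\big[\{pa_1+(1-p)a_0\}\,v\big]+d^T\tau .
$$
This is the inner product of the score with (16). Since (16) lies in the tangent space, it is the efficient influence function.

Finally, $d^TJ^{-1}d$ is invariant under reparametrization. With probability tending to one, the plug-in variance in the selected model therefore equals that of $\mathcal M_{j_0}$ at $\tilde\eta$. The latter is consistent by Condition C3 and the uniform consistency of $\hat F_0$ and $\hat F_1$. ∎

## References

Begg, C. B. and Greenes, R. A. (1983). Assessment of diagnostic tests when disease verification is subject to selection bias. *Biometrics*, 39, 207–215.

Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

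Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for the logistic propensity score model under nonignorable missing data. arXiv:2604.21110.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3, 507–554.

Hu, D., Yu, T. and Li, P. (2024). Receiver operating characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402.

Janzing, D. and Schölkopf, B. (2010). Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56, 5168–5194.

Lee, J. M. (2013). *Introduction to Smooth Manifolds*, 2nd edition. Springer.

Liu, D. and Zhou, X.-H. (2010). A model for adjusting for nonignorable verification bias in estimation of the ROC curve and its area with likelihood-based approach. *Biometrics*, 66, 1119–1128.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418.

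Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111, 1673–1683.

Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society, Series B*, 70, 371–388.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63, 581–592.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*, 6, 461–464.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, L., Shao, J. and Fang, F. (2021). Propensity model selection with nonignorable nonresponse and instrument variable. *Statistica Sinica*, 31, 647–672.

Wang, Y., Liu, Y. and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

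Yu, W., Kim, J. K. and Park, T. (2018). Estimation of area under the ROC curve under nonignorable verification bias. *Statistica Sinica*, 28, 2149–2166.
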